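# ECONOMIC LOT-SIZING WITH START-UP COSTS AND BACKLOGGING: CONVEX HULL DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of economic lot-sizing with start-up costs is known when backlogging is excluded. With backlogging, a description is known for Wagner–Whitin costs. We give inequalities in the original variables that solve the problem with backlogging whenever no demand is cheaper to serve both from an earlier and from a later period than from its own. For a class of model variants containing the known cases, we determine exactly when these inequalities form a complete description. For the unrestricted $n$-period model with arbitrary costs, we describe the convex hull explicitly using fewer than $8n$ auxiliary variables. At least $\lfloor n/5\rfloor$ are necessary if the stock and backlog coefficients must come from a finite list independent of the demands. Both systems can be separated in polynomial time.

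Keywords: Economic Lot-Sizing, Start-Up Costs, Backlogging, Polyhedral Description, Separation

AMS subject classification: 90B30, 90C57

## 1. Introduction

Two standard extensions of the lot-sizing model of Wagner and Whitin [10] are backlogging (Zangwill [12]) and costs for starting up the machine (Wolsey [11]). We study the model with both features, and call it ELSSB.

The convex hull of the basic model is due to Barany et al. [2]. Van Hoesel, Wagelmans and Wolsey [5] proved that their $(l,S,T)$-inequalities give the convex hull with start-ups and no backlogging. Küçükyavuz and Pochet [7] found the convex hull with backlogging and no start-ups. For the two features together, the closest result we know is that of Agra and Constantino [1]. Extending Pochet and Wolsey [9], they give formulations for Wagner–Whitin costs, under which neither early nor late production ever lowers the unit cost.

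Here we go beyond that assumption. We extend the $(l,S,T)$-inequalities to ELSSB and characterize the variants of the model for which they suffice (Theorem 3.1). One new case allows arbitrary gains from early production, provided that late production gives none. This case alone contains the settings of [5] and [1]. We also obtain the ordinary convex hull, with no cost assumption, when backlogging is never allowed in two consecutive periods. The proof splits a fractional solution into machine runs and shows that a covering matrix on these runs is balanced. The use of covering matrices follows Kolen's treatment [6] of plant location on trees.

For the unrestricted model with $n\ge5$ the inequalities do not suffice. In fact we prove that no description in the original variables can draw its stock and backlog coefficients from a finite list independent of the demands, as that of [5] does. We give an explicit description with this property using $O(n)$ auxiliary variables, and show that this order is optimal (Theorems 4.1 and 4.3).

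The last two sections deal with the plant location reformulation and with separation.

## 2. Formulation of ELSSB; the $(u,\beta,\gamma,T)$-inequalities

All data are rational. Period $t\in\{1,\dots,n\}$ has demand $d_t\ge0$, and $d_{ij}=\sum_{t=i}^jd_t$. The variables $s_t$ and $r_t$ are the stock and backlog at the end of period $t$, with $s_0=r_0=s_n=r_n=0$. The variables $y_t$ and $z_t$ indicate a setup and a start-up, with $y_0=0$. Production is the abbreviation

$$x_t:=d_t+s_t-s_{t-1}-r_t+r_{t-1}.$$

The problem is

$$\text{(ELSSB)}\qquad\min\ hs+br+fy+gz \tag{2.1}$$

$$0\le x_t\le d_{1n}y_t,\qquad y_t\le y_{t-1}+z_t,\qquad s_t,r_t\ge0,\qquad y_t,z_t\in\{0,1\}. \tag{2.2}$$

Unit production, holding and backlogging costs $\pi_t,h'_t,b'_t$ correspond to $h_t=h'_t+\pi_t-\pi_{t+1}$ and $b_t=b'_t+\pi_{t+1}-\pi_t$. Thus $h_t$ and $b_t$ may be negative. Wagner–Whitin costs are those with $h,b\ge0$.

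A *variant* of the model declares each of $s_t,r_t$ $(1\le t<n)$ to be *absent*, *exact* or *relaxed*. Absent variables are fixed at zero, and the others are called *present*. A variant may also fix some $z_t$ at one, which removes the start-up decision in those periods. Let $X$ be the resulting set of feasible *plans*, and put

$$P=\operatorname{conv}X+\operatorname{cone}\{\text{unit vectors of the relaxed variables}\}.$$

As in [9], relaxing a variable expresses the assumption that its cost is nonnegative. If nothing is relaxed, $P$ is the ordinary convex hull. In the *unrestricted* model all $s_t,r_t$ are exact and no $z_t$ is fixed.

For each feasible $(y,z)$, the plans form a polyhedron whose recession cone is generated by equal increases of two present variables $s_t,r_t$. Hence $P$ is a polyhedron. An objective is bounded below on $P$ exactly when $h_t+b_t\ge0$ for all such pairs and all relaxed variables have nonnegative cost. We call such objectives *admissible*.

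The unit cost of serving period $t$ from period $i$ is

$$c_{it}=h_i+\dots+h_{t-1}\quad(i\le t),\qquad c_{it}=b_t+\dots+b_{i-1}\quad(i\ge t),$$

with $c_{it}=\infty$ if one of the variables involved is absent. Admissibility gives

$$c_{it}\le c_{ik}+c_{kt}\qquad\text{for all }i,k,t. \tag{2.3}$$

Let $S$ be a set of periods, and let $T\subseteq S$ contain its first element. Write $i^-$ for the predecessor of $i$ in $S$. Following [5], define

$$\Lambda(S,T)=\sum_{i\in T}y_i+\sum_{i\in S\setminus T}(z_{i^-+1}+\dots+z_i).$$

Its minimum over $T$ is

$$\Lambda^*(S)=y_{\min S}+\sum_{i\in S,\ i>\min S}\min\{y_i,\ z_{i^-+1}+\dots+z_i\}.$$

Both are zero for $S=\emptyset$.

Now choose integers $u_1,\dots,u_n$, and nonnegative integers $\beta_t,\gamma_t$ for the present variables $s_t,r_t$, such that

$$u_t-u_{t+1}\le\beta_t\ \text{ if $s_t$ is relaxed},\qquad u_{t+1}-u_t\le\gamma_t\ \text{ if $r_t$ is relaxed}. \tag{2.4}$$

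Define $\delta_{it}$ like $c_{it}$, with $\beta,\gamma$ in place of $h,b$, and put $S_{t\theta}=\{i:u_i-\delta_{it}\ge\theta\}$. For each $t$ and each integer $\theta\ge1$, choose $T_{t\theta}\subseteq S_{t\theta}$ as above. The *$(u,\beta,\gamma,T)$-inequality* is

$$ux\le\beta s+\gamma r+\sum_{t=1}^nd_t\sum_{\theta\ge1}\Lambda(S_{t\theta},T_{t\theta}). \tag{2.5}$$

Integer multipliers of this kind are used in [7] for the model without start-ups.

**Example.** Take the unrestricted model with $n=5$. Let $u=(0,1,0,1,0)$ and $\gamma_1=\beta_4=1$, with all other multipliers zero. The nonempty sets are $S_{t1}=\{2,4\}$ for $t=2,3,4$. Choosing $T_{t1}=\{2\}$ gives

$$x_2+x_4\le r_1+s_4+d_{24}(y_2+z_3+z_4).$$

We prove validity in a form that also covers fractional points. For $d_t>0$, let $w_{it}\ge0$ be the share of $d_t$ produced in period $i$. It is zero if the route from $i$ to $t$ uses an absent variable. Consider the constraints

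$$\sum_iw_{it}=1,\qquad s_k=\sum_{i\le k<t}d_tw_{it},\qquad r_k=\sum_{t\le k<i}d_tw_{it}, \tag{2.6}$$

$$\sum_{i=j}^kw_{it}\le y_j+z_{j+1}+\dots+z_k\qquad(j\le k). \tag{2.7}$$

**Lemma 2.1.** *Constraints (2.6) and (2.7) imply (2.5).*

*Proof.* By (2.6), $x_i=\sum_td_tw_{it}$. Therefore

$$ux-\beta s-\gamma r=\sum_td_t\sum_iw_{it}(u_i-\delta_{it})\le\sum_td_t\sum_{\theta\ge1}\ \sum_{i\in S_{t\theta}}w_{it}.$$

Given $(S,T)$, cut $S$ into consecutive groups, one beginning at each element of $T$. Adding (2.7) over the intervals spanned by the groups gives $\sum_{i\in S}w_{it}\le\Lambda(S,T)$. □

**Lemma 2.2.** *The inequalities (2.5) are valid for $P$.*

*Proof.* By flow decomposition, every plan arises from a solution of (2.6), with $w_{it}>0$ only if $y_i=1$, through equal increases of pairs $s_t,r_t$. Such increases preserve (2.5).

The left side of (2.7) is at most one. If it is positive, then $y_i=1$ for some $j\le i\le k$, and (2.2) gives $y_j+z_{j+1}+\dots+z_i\ge1$. So Lemma 2.1 applies. Finally, (2.4) ensures that increasing a relaxed variable preserves (2.5). □

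## 3. The convex hull in the original variables

Let $Q$ be the set of points that respect the fixed values of the variant and satisfy

$$s_t,r_t\ge0,\qquad0\le y_t,z_t\le1,\qquad y_t\le y_{t-1}+z_t\qquad(t=1,\dots,n), \tag{3.1}$$

together with all inequalities (2.5).

Call period $t$ *critical* for the variant if neither $z_t$ nor $z_{t+1}$ is fixed, and there are $i\le t-2$ and $j\ge t+2$ such that

- $s_i,\dots,s_{t-1}$ are present and $s_i$ is exact;
- $r_t,\dots,r_{j-1}$ are present and $r_{j-1}$ is exact.

**Theorem 3.1.** *The equality $P=Q$ holds for all demand vectors if and only if the variant has no critical period. In defining $Q$, multipliers of absolute value at most $(3n)!$ suffice.*

There is no critical period if all backlogs are absent [5], if all $z_t$ are fixed [7], or if all stocks and backlogs are relaxed [1]. The same holds in each of the following more general cases:

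1. All backlogs are relaxed.
2. All stocks are relaxed.
3. No two consecutive backlog variables are present.
4. No two consecutive periods have a start-up decision.

Sufficiency will follow from a statement about individual objectives. Call $t$ *doubly speculative* if $d_t>0$, the variables $z_t,z_{t+1}$ are not fixed and have positive costs, and there are $i\le t-2$ and $j\ge t+2$ with

$$\max\{c_{it},c_{jt}\}<\min\{c_{t-1,t},\ 0,\ c_{t+1,t}\}. \tag{3.2}$$

**Theorem 3.2.** *In any variant, an admissible objective with no doubly speculative period has the same minimum over $Q$ as over $X$.*

We need three lemmas. The first adapts Cases 1 and 2 of the proof in [5]. Fixed variables $z_t$ are treated as constants, so that $g_t=0$ for them.

**Lemma 3.3.** *Every inequality $hs+br+fy+gz\ge\alpha$ valid for $X$ is the sum of nonnegative multiples of constraints (3.1) and a valid inequality $hs+br+f'y+g'z\ge\alpha'$ with $f'\ge0$ and $0\le g'_t\le\max\{g_t,0\}$ for all $t$.*

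*Proof.* For $t=n,\dots,1$, apply the following steps in order to the current left side.

(i) If $g_t<0$, subtract $|g_t|(1-z_t)$. Validity is preserved because $z_t$ can be raised to one in any plan.

(ii) If $f_t<0<g_t$, subtract $\min\{|f_t|,g_t\}(y_{t-1}+z_t-y_t)$. Take a plan for which this term is positive, and reset $y_t=1$, $z_t=1-y_{t-1}$. The result is a plan for which the term vanishes, and the new left side has not increased. So validity is preserved.

(iii) If still $f_t<0$, then $g_t=0$. Subtract $|f_t|(1-y_t)$. Validity is preserved because $y_t$ and $z_t$ can both be raised to one.

These steps do not change the coefficients of later periods. □

**Lemma 3.4.** *Let $(y,z)$ satisfy (3.1), and let $F$ be a set of periods. There is a list of at most $2n$ intervals of periods, called runs, with weights $\mu_J>0$, such that:*

*(i) the first and the last periods of the runs are both nondecreasing along the list;*

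*(ii) the runs containing $t$ have total weight $y_t$;*

*(iii) for $t\notin F$, the runs beginning in $t$ have total weight at most $z_t$, and for $t\in F$, every run containing $t$ begins in $t$;*

*(iv) the total weight $\mu(S)$ of the runs meeting a set $S$ is at least $\Lambda^*(S)$, with equality if $F=\emptyset$.*

*Proof.* Put $\bar z_t=y_t$ for $t\in F$, and $\bar z_t=\min\{y_t,z_t\}$ otherwise. Let $Z_t=\bar z_1+\dots+\bar z_t$, and let $I_t$ be the real interval $(Z_t-y_t,Z_t]$. Since $\max\{0,y_t-y_{t-1}\}\le\bar z_t\le y_t$, both endpoints of $I_t$ are nondecreasing, and $I_t\supseteq(Z_{t-1},Z_t]$.

For $0<\omega\le Z_n$, the set $J(\omega)=\{t:\omega\in I_t\}$ is therefore a nonempty interval whose ends are nondecreasing in $\omega$. It begins in $t$ exactly when $Z_{t-1}<\omega\le Z_t$. Let $\mu_J$ be the length of $\{\omega:J(\omega)=J\}$. This gives (i)–(iii).

The weight $\mu(S)$ is the length of $\bigcup_{i\in S}I_i$. The first element of $S$ contributes $y_{\min S}$, and each later element $i$ adds $\min\{y_i,Z_i-Z_{i^-}\}$. If $\bar z_k=y_k$ for some $i^-<k\le i$, then $Z_i-y_i\ge Z_{k-1}\ge Z_{i^-}$, and the addition is $y_i$. Otherwise $Z_i-Z_{i^-}=z_{i^-+1}+\dots+z_i$. Hence $\mu(S)\ge\Lambda^*(S)$. If $F=\emptyset$, then $\bar z\le z$ gives the reverse inequality. □

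A 0/1 matrix $A$ is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column. We use the theorem of Fulkerson, Hoffman and Oppenheim [4] that all vertices of $\{\xi\ge0:A\xi\ge\mathbf1\}$ are then 0/1 vectors. Write $B_t(\nu)=\{i:c_{it}\le\nu\}$.

**Lemma 3.5.** *Take an admissible objective with $g\ge0$ and no doubly speculative period, and apply Lemma 3.4 with $F=\{t:g_t=0\}$. Form a matrix whose rows are sets $B_t(\nu)$ with $d_t>0$ and whose columns are the runs, with a one where the set meets the run. This matrix is balanced.*

*Proof.* Otherwise some submatrix is the edge–vertex incidence matrix of a cycle of length at least three. Order its columns as in Lemma 3.4(i). Some edge of the cycle joins two nonconsecutive columns. So there are columns $J_1,J_2,J_3$, in this order, and a row $B_t(\nu)$ that meets $J_1$ and $J_3$ but not $J_2$. Choose $i\in J_1$ and $j\in J_3$ in $B_t(\nu)$. By the ordering, $i<\min J_2$ and $j>\max J_2$.

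*Case 1: $t\ge\max J_2$.* For each $k\in J_2$ we have $c_{ik}+c_{kt}=c_{it}\le\nu<c_{kt}$, so $c_{ik}<0$. By (2.3), every set $B_{t'}(\nu')$ containing $k$ also contains $i$. Thus both rows of the cycle that meet $J_2$ also meet $J_1$. This is impossible in a cycle of length at least three.

*Case 2: $t\le\min J_2$.* The same argument applies with $j$ and $J_3$.

*Case 3: $t-1,t,t+1\in J_2$.* Lemma 3.4(iii) gives $g_t,g_{t+1}>0$. Moreover $i\le t-2$, $j\ge t+2$, and (3.2) holds. So $t$ is doubly speculative, a contradiction. □

*Proof of Theorem 3.2.* By Lemma 3.3 and scaling, we may assume that $f,g\ge0$ and that $h,b$ are integral. Fix $(s,r,y,z)\in Q$. Since $X\subseteq Q$, it suffices to find a plan that costs no more than this point. Take the runs of Lemma 3.5, and let $m_t=\min_ic_{it}$.

*Choice of the multipliers.* Fix a positive integer $K$. Let $u_t$ be the least integer $\nu$ such that $\mu(B_t(\nu))\ge1$ or $\nu\ge m_t+K$. If $s_t$ is present, (2.3) gives $B_t(\nu)\subseteq B_{t+1}(\nu+h_t)$ and $m_{t+1}\le m_t+h_t$. Hence $u_{t+1}\le u_t+h_t$. Similarly $u_t\le u_{t+1}+b_t$ if $r_t$ is present. So

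$$\beta_t=h_t+u_t-u_{t+1},\qquad\gamma_t=b_t+u_{t+1}-u_t$$

are nonnegative integers. They satisfy (2.4) by admissibility.

With these multipliers, $u_i-\delta_{it}=u_t-c_{it}$, and thus $S_{t\theta}=B_t(u_t-\theta)$. Also $\beta s+\gamma r-ux=hs+br-\sum_td_tu_t$. Apply (2.5) with minimizing sets $T_{t\theta}$, and use Lemma 3.4(iv):

$$hs+br\ge\sum_td_t\Big[u_t-\sum_{\nu=m_t}^{u_t-1}\mu(B_t(\nu))\Big]=\sum_td_t\Big[m_t+\sum_{\nu=m_t}^{m_t+K-1}\big(1-\mu(B_t(\nu))\big)^+\Big]. \tag{3.3}$$

This holds for every $K$, and $B_t(\nu)$ is constant for large $\nu$. Consequently, whenever $d_t>0$, there is a least integer $\nu_t$ with $\mu(B_t(\nu_t))\ge1$.

*Choice of the plan.* Consider the following covering problem in nonnegative variables, where $\eta_{t\nu_t}$ stands for zero:

$$\min\ \sum_J\Big(g_{\min J}+\sum_{i\in J}f_i\Big)\xi_J+\sum_{t:d_t>0}d_t\Big(m_t+\sum_{\nu=m_t}^{\nu_t-1}\eta_{t\nu}\Big)$$

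$$\text{s.t.}\quad\sum_{J:\,J\cap B_t(\nu)\ne\emptyset}\xi_J+\eta_{t\nu}\ge1\qquad(d_t>0,\ m_t\le\nu\le\nu_t).$$

The choice $\xi_J=\mu_J$, $\eta_{t\nu}=(1-\mu(B_t(\nu)))^+$ is feasible. By (3.3) and Lemma 3.4, it costs at most $hs+br+fy+gz$. Appending unit columns preserves balancedness, so by Lemma 3.5 there is an optimal 0/1 solution.

Set up the machine on the union of the selected runs, and start it in the first period of each. Serve each positive demand $d_t$ from its cheapest period with a setup. The unit cost $\nu^*$ of doing so is at most $\nu_t$, and $\eta_{t\nu}=1$ for $m_t\le\nu<\nu^*$. Since $f,g\ge0$, this plan costs no more than the covering solution. □

*Proof of Theorem 3.1. Sufficiency.* Suppose (3.2) holds for an admissible objective. Then $c_{it}$ and $c_{jt}$ are finite, $h_i+\dots+h_{t-2}<0$, and $b_{t+1}+\dots+b_{j-1}<0$. Each sum has a negative term, which must belong to an exact variable. Hence every doubly speculative period is critical. If there is no critical period, Theorem 3.2 shows that every inequality valid for $P$ holds on $Q$. With Lemma 2.2 this gives $P=Q$.

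*Necessity.* Let $t$ be critical, with $i,j$ as in the definition. Give periods $t-1,t,t+1$ unit demand, and all others none. Put $y=\frac12$ in periods $i,t-1,t,t+1,j$, and $y=0$ elsewhere. Put $z_t=z_{t+1}=0$, and $z=1$ elsewhere. Split

- $d_{t-1}$ equally between periods $i$ and $t-1$;
- $d_t$ equally between periods $i$ and $j$;
- $d_{t+1}$ equally between periods $t+1$ and $j$.

Constraints (3.1) hold. They imply (2.7) for an interval containing at most one source of the demand in question. For an interval containing both, (2.7) follows from $z_{t-1}=z_j=1$. By Lemma 2.1, the resulting point lies in $Q$.

Take the admissible costs $h_i=b_{j-1}=-1$, $b_i=h_{j-1}=1$ and $b_{t-1}=h_t=2$, omitting absent variables and setting all other costs to zero. Our point has $hs+br=-2$.

Suppose it lies in $P$. Every plan in a representation has $y_{t+1}\le y_t\le y_{t-1}$, and equality holds because the averages agree. So each plan opens a nonempty selection of the three sources $L=\{i\}$, $M=\{t-1,t,t+1\}$ and $R=\{j\}$. Their cheapest unit costs are:

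| demand | $L$ | $M$ | $R$ |
|---|---|---|---|
| $t-1$ | $-1$ | $0$ | $\ge1$ |
| $t$ | $-1$ | $0$ | $-1$ |
| $t+1$ | $\ge1$ | $0$ | $-1$ |

Each of the seven selections satisfies $hs+br\ge1-2y_i-y_t-2y_j$. Averaging gives $hs+br\ge-\frac32$, a contradiction.

*Size of the multipliers.* Fix a point satisfying (3.1). For real multipliers put

$$\Phi(u,\beta,\gamma)=ux-\beta s-\gamma r-\sum_td_t\int_0^\infty\Lambda^*(S_{t\theta})\,d\theta. \tag{3.4}$$

For integer multipliers this is the largest violation of (2.5) over the sets $T_{t\theta}$. Subdivide the cone of allowed multipliers by fixing, for each $t$, the order of zero and the finite numbers $u_i-\delta_{it}$. The function $\Phi$ is linear on each closed piece. Each piece is pointed, since the signs of all coordinates are fixed, and its constraints have coefficients $0,\pm1$.

So if $\Phi$ is positive somewhere, it is positive on an extreme ray of a piece. By Cramer's rule, that ray has an integer generator with entries of absolute value at most $(3n)!$. □

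**Remark.** The theorem of [5] follows. Let all backlogs be absent and all stocks exact. Taking for $u$ the incidence vector of $S\subseteq\{1,\dots,l\}$, and $\beta s=s_l$, gives the $(l,S,T)$-inequalities in the form

$$\sum_{i\in S}x_i\le s_l+\sum_{t\le l}d_t\Lambda^*(S\cap\{1,\dots,t\}).$$

For general multipliers put $H_t=\beta_1+\dots+\beta_{t-1}$. For each integer $\nu\ge1$, take $l=\max\{t:H_t<\nu\}$ and $S=\{i\le l:u_i+H_i\ge\nu\}$. These inequalities add up to the strongest form of (2.5), with $u_i^+$ in place of $u_i$ on the left. Together with $x\ge0$ they imply (2.5).

## 4. The convex hull of the unrestricted model

In this section the model is unrestricted, so that $P=\operatorname{conv}X$, and $d_{1n}>0$.

For fixed $(y,z)$, an extreme plan has acyclic support. It therefore divides the horizon into intervals, called *lots*, each served entirely from one *production period* inside it [12]. Stretches without demand are attached to a neighbouring lot.

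The production periods are separated by possibly empty *gaps*. A gap between two production periods has type 1 if the machine stays set up throughout it, and type 0 otherwise. The initial and final gaps have type 0. Such sequences of lots can be modelled as paths in a network with $O(n^2)$ arcs, in the manner of [8]. We show that the flows through its nodes suffice.

For $\tau\in\{0,1\}$, introduce nonnegative variables with the following meanings:

- $p_t^\tau$ $(1\le t\le n)$: $t$ is a production period followed by a gap of type $\tau$;
- $q_t^\tau$ $(1\le t\le n)$: $t$ is a production period preceded by a gap of type $\tau$;
- $e_t^\tau$ $(1\le t<n)$: a lot ends in $t$, and its production period is followed by a gap of type $\tau$;
- $v_t$ $(1\le t\le n)$: the machine has been started and is waiting for a later production period;
- $\varepsilon_t$ $(1\le t<n)$: the common excess in $s_t$ and $r_t$.

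There are $8n-3$ of these. Set $e_0^0=e_n^0=1$ and $e_0^1=e_n^1=v_0=\varepsilon_0=\varepsilon_n=0$. We abbreviate

$$a_t^\tau=\sum_{i=1}^t(p_i^\tau-e_i^\tau),\qquad\bar a_t^\tau=\sum_{i=1}^t(e_{i-1}^\tau-q_i^\tau),$$

$$\varphi_i=(s_i-\varepsilon_i)-(s_{i-1}-\varepsilon_{i-1})+d_i(a_{i-1}^0+a_{i-1}^1),$$

$$\bar\varphi_i=(r_{i-1}-\varepsilon_{i-1})-(r_i-\varepsilon_i)+d_i(\bar a_i^0+\bar a_i^1).$$

For a sequence of lots, $a_{t-1}^\tau$ indicates that $t$ lies in a gap of type $\tau$ and is served from an earlier period. Likewise $\bar a_t^\tau$ indicates service from a later period. The amounts produced in $i$ for later and for earlier periods are $\varphi_i$ and $\bar\varphi_i$.

Consider, for all $t$ and $\tau$, the constraints

$$a_t^\tau,\bar a_t^\tau\ge0,\qquad a_n^\tau=\bar a_n^\tau=0,\qquad p_t^0+p_t^1=q_t^0+q_t^1, \tag{4.1}$$

$$y_t\ge p_t^0+p_t^1+a_{t-1}^1+\bar a_t^1+v_t,\qquad v_t+q_t^0\le v_{t-1}+z_t, \tag{4.2}$$

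and, for all sets $S$ of periods and all indices $0\le k(t,\tau)<t\le l(t,\tau)\le n$,

$$\sum_{i\in S}\varphi_i\le\sum_{t,\tau}d_t\Big(a^\tau_{k(t,\tau)}+\sum_{i\in S,\ k(t,\tau)<i<t}p_i^\tau\Big), \tag{4.3}$$

$$\sum_{i\in S}\bar\varphi_i\le\sum_{t,\tau}d_t\Big(\bar a^\tau_{l(t,\tau)}+\sum_{i\in S,\ t<i\le l(t,\tau)}q_i^\tau\Big). \tag{4.4}$$

All coefficients of $s$ and $r$ are $0$ or $\pm1$.

**Theorem 4.1.** *For the unrestricted model with $d_{1n}>0$, the convex hull of ELSSB is the projection of (3.1), (4.1)–(4.4) onto $(s,r,y,z)$.*

The next lemma recovers the arc flows, by a greedy argument of the kind used for polymatroids (Edmonds [3]).

**Lemma 4.2.** *If (4.1) and (4.3) hold, there are numbers $\lambda_{il}^\tau\ge0$ $(i\le l)$ with*

$$\sum_l\lambda_{il}^\tau=p_i^\tau,\qquad\sum_i\lambda_{il}^\tau=e_l^\tau,\qquad\sum_{l,\tau}d_{i+1,l}\lambda_{il}^\tau=\varphi_i.$$

*Proof.* Let $\varphi'_i(\lambda)$ be the left side of the third equation. As $\lambda\ge0$ ranges over the solutions of the first two, $\varphi'(\lambda)$ ranges over a polytope. It suffices to find, for each $\pi\in\mathbb R^n$, a solution with $\pi\varphi'\ge\pi\varphi$.

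Rank the periods by $\pi_i$, breaking ties arbitrarily. For each $\tau$, start with an empty pool. At step $l=1,\dots,n$, add mass $p_l^\tau$ with label $l$. Then withdraw mass $e_l^\tau$, taking labels of lowest rank first. By (4.1) this is possible, the remaining mass is $a_l^\tau$, and the pool ends empty. Let $\lambda_{il}^\tau$ be the mass of label $i$ withdrawn at step $l$.

Let $S$ consist of the $j$ highest-ranked periods, for any $j$. The mass $M_l^\tau$ with labels in $S$ that remains after step $l$ satisfies

$$M_0^\tau=0,\qquad M_l^\tau=\min\{a_l^\tau,\ M_{l-1}^\tau+p_l^\tau\mathbf1_{l\in S}\}.$$

Hence $M_{t-1}^\tau$ is the minimum of the bracket in (4.3) over $k(t,\tau)$, and

$$\sum_{i\in S}\varphi'_i=\sum_{t,\tau}d_tM_{t-1}^\tau\ge\sum_{i\in S}\varphi_i.$$

For $j=n$ both sides equal $\sum_{t,\tau}d_ta_{t-1}^\tau$. Summation by parts gives $\pi\varphi'\ge\pi\varphi$. □

*Proof of Theorem 4.1.* Take an extreme plan. Give $p,q,e$ their stated meanings and put $\varepsilon=0$. For a production period $i$ preceded by a gap of type 0, let $k$ begin the maximal string of setups containing $i$. Then $z_k=1$, and the periods $k,\dots,i-1$ lie in that gap. Put $v=1$ on all such periods, and $v=0$ elsewhere. Constraints (4.1) and (4.2) hold.

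If $t$ is served from $i\in S$ with $i<t$, and its gap has type $\tau$, then either $k(t,\tau)<i$ or $a^\tau_{k(t,\tau)}=1$. This proves (4.3), and (4.4) is symmetric. Increasing $\varepsilon$ accounts for the recession directions. So the projection contains $P$.

Conversely, take a solution of the system and an admissible objective. By Lemma 3.3 we may assume $f,g\ge0$. We find a plan that costs no more than the solution.

Form an acyclic network with nodes $i=1,\dots,n$ and $(t,\tau)$ for $t=0,\dots,n$. Put the flow $\lambda_{il}^\tau$ of Lemma 4.2 on the arc $i\to(l,\tau)$. The same lemma with time reversed, using (4.4), gives flows $\bar\lambda_{ki}^\tau$ on arcs $(k-1,\tau)\to i$ for $k\le i$, such that

$$\sum_k\bar\lambda_{ki}^\tau=q_i^\tau,\qquad\sum_i\bar\lambda_{ki}^\tau=e_{k-1}^\tau,\qquad\sum_{k,\tau}d_{k,i-1}\bar\lambda_{ki}^\tau=\bar\varphi_i.$$

By (4.1) we have a unit flow from $(0,0)$ to $(n,0)$. Decompose it into paths. Each path is a sequence of lots with a type assigned to each gap, and the weighted averages over the paths reproduce $p,q,e,\varphi,\bar\varphi$. By the equations defining $\varphi$ and $\bar\varphi$, the average stocks and backlogs are $s-\varepsilon$ and $r-\varepsilon$. Since $h+b\ge0$, their cost is at most $hs+br$.

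Let $G_i=\min_{k\le i}(g_k+f_k+\dots+f_{i-1})$. Turn each path into a plan by setting up in its production periods and its gaps of type 1. For each production period $i$ preceded by a gap of type 0, start the machine in a period attaining $G_i$ and keep it set up through $i$. Overlaps only lower the cost. So the average fixed cost is at most

$$\sum_tf_t(p_t^0+p_t^1+a_{t-1}^1+\bar a_t^1)+\sum_tG_tq_t^0\ \le\ \sum_tf_t(y_t-v_t)+\sum_tG_t(z_t+v_{t-1}-v_t)\ \le\ fy+gz.$$

The first inequality is (4.2). The second uses $0\le G_t\le g_t$ and $G_{t+1}\le G_t+f_t$. One of these plans therefore costs no more than the given solution. □

**Theorem 4.3.** *Fix $n$ and a finite set $\mathcal N$ of vectors. Suppose that, for every demand vector, the convex hull of the unrestricted model is the projection of a finite linear system with at most $N$ auxiliary variables, in which the $(s,r)$-coefficient vector of each constraint is a multiple of a member of $\mathcal N$. Then $N\ge\lfloor n/5\rfloor$.*

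The other coefficients and the right-hand sides may depend on the demands in any way.

*Proof.* First let $n=5$. For a positive integer $\kappa$, take

$$d=(0,1,\kappa,1,0),\qquad h=(-3,1,\kappa+3,3),\qquad b=(4,\kappa+1,1,-2).$$

Consider the slice of $P$ with all $y_t=\frac12$ and $z=(1,1,0,0,1)$. As in Section 3, the plans representing its points open a nonempty selection of $L=\{1\}$, $M=\{2,3,4\}$ and $R=\{5\}$. For each selection, every positive demand has a unique cheapest open period. Since $h+b>0$, the cheapest plan is unique. Its cost is:

| selection | $L$ | $M$ | $R$ | $LM$ | $LR$ | $MR$ | $LMR$ |
|---|---|---|---|---|---|---|---|
| $hs+br$ | $-\kappa-2$ | $0$ | $-2$ | $-2\kappa-3$ | $-2\kappa-5$ | $-\kappa-2$ | $-2\kappa-5$ |

Thus all these plans satisfy

$$hs+br\ge(\kappa+\tfrac12)(1-y_3-y_5)-(2\kappa+3)y_1-2y_5,$$

with equality only for the cheapest plans of $M$, $R$, $LM$ and $LR$. In a combination of these four with $y=\frac12$, the plans $M$ and $LR$ have equal weight, and so do $R$ and $LM$. The face of the slice minimizing $hs+br$ is therefore a segment. Subtracting its endpoints gives a direction whose nonzero coordinates are

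$$(r_2,r_3,r_4)=(1,\ \kappa+1,\ \kappa+1).$$

For general $n$, place $m=\lfloor n/5\rfloor$ copies in succession. Give any remaining periods $d_t=y_t=0$ and $z_t=1$. Fix at zero all stocks and backlogs not internal to a copy. Plans of different copies combine freely, so this slice has a face that is a product of $m$ segments. Its direction space $V_\kappa$ has dimension $m$, and $V_\kappa\cap V_{\kappa'}=\{0\}$ for $\kappa\ne\kappa'$.

Add the unit vectors to $\mathcal N$, and slice the assumed system in the same way. The preimage of our face is a face whose direction space has dimension at least $m$. The directions in this space with zero auxiliary coordinates form a subspace $W_\kappa\subseteq V_\kappa$ of dimension at least $m-N$.

Now $W_\kappa$ is the common kernel of a subset of $\mathcal N$, namely that given by the constraints tight on the face. There are finitely many such kernels, so $W_\kappa=W_{\kappa'}$ for some $\kappa\ne\kappa'$. This subspace must be $\{0\}$, and hence $N\ge m$. □

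## 5. The Plant Location Reformulation

Let (PL) be the linear program that minimizes (2.1) subject to (2.6), (2.7), (3.1), $w\ge0$ and the fixed values of the variant. Without backlogging, this is the reformulation of [11] that was proved exact in [5].

**Corollary 5.1.** *(PL) and ELSSB have the same optimal value for every admissible objective with no doubly speculative period. They have the same value for all demands and all admissible objectives if and only if the variant has no critical period.*

*Proof.* Removing the common excess of stock and backlog from an optimal plan gives a solution of (PL) of no greater cost, as in Lemma 2.2. By Lemma 2.1, every solution of (PL) projects into $Q$. Theorems 3.2 and 3.1 now give the two positive statements.

If there is a critical period, the point constructed in the proof of Theorem 3.1 comes from a solution of (PL) and lies outside $P$. A separating hyperplane gives an admissible objective for which the two values differ. □

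## 6. Separation

For the inequalities (2.5), take a point satisfying (3.1) and apply Lemma 3.4 with $F=\emptyset$. Then (3.4) becomes

$$\Phi(u,\beta,\gamma)=ux-\beta s-\gamma r-\sum_t\sum_Jd_t\mu_J\max_{i\in J}(u_i-\delta_{it})^+.$$

Maximizing this concave function over the allowed multipliers in $[-1,1]$ is a linear program with $O(n^2)$ variables and $O(n^3)$ constraints. Its value is positive exactly when some inequality (2.5) is violated. To obtain one, scale an optimal vertex to integers and choose minimizing sets $T_{t\theta}$. For each $t$ there are at most $n$ distinct nonempty sets $S_{t\theta}$, so the coefficients can be computed in polynomial time.

For (4.3), assume (4.1) and nonnegativity. If some $\varphi_i<0$, a violated inequality is obtained by taking for $S$ all periods except $i$, with $k(t,\tau)=t-1$. Otherwise build a network with three types of arcs.

Type 1: from the source to node $i$, with capacity $\varphi_i$.

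Type 2: from node $i$ to node $(i,t,\tau)$ for $i<t$, with capacity $d_tp_i^\tau$.

Type 3: from $(k,t,\tau)$ to $(k+1,t,\tau)$ for $k<t$, with capacity $d_ta_k^\tau$. Here $(t,t,\tau)$ denotes the sink.

Let $S$ be the set of nodes $i$ on the source side of a cut. For each $(t,\tau)$, let $(k,t,\tau)$ be the last node of that chain on the source side, with $k=0$ if there is none. The chain then contributes at least the corresponding term of (4.3), with equality when all its earlier nodes are on the source side as well.

So the least cut capacity for a given $S$ is $\sum_{i\notin S}\varphi_i$ plus the least right side of (4.3). A violated inequality exists exactly when the minimum cut is smaller than $\sum_i\varphi_i$. The inequalities (4.4) are symmetric. The system of Theorem 4.1 is therefore separated by two maximum flow computations, each on a network with $O(n^2)$ arcs.
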